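# Minimum Audit Budgets for Teaching a Silent Team to Report

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents that is paid for completed tasks can learn to keep quiet about unsafe ones. Casheekar and Tangirala characterized the fixed audits that reverse this under exact policy gradients. Without other costs of silence, such audits must offset the whole benefit of the unsafe work. We determine the minimum audit budget over all auditing strategies, and we show that it depends on whether gradients are sampled.

For REINFORCE with a leave-one-out baseline, at every constant step size, the minimum is the weighted degeneracy of the witness graph. Any larger budget gives universal reporting with probability one under a rotation that audits one policy at a time for periods of doubling length. The rotation knows nothing about the graph and may be idle for an arbitrarily large fraction of training. For exact gradient and natural-gradient flows, the minimum is a pebbling number that we call the campaign width, and computing it is PSPACE-complete. On cubic expanders with $n$ agents, the first minimum is 3 and the second is of order $n$.

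The campaign width also marks where sampled recovery becomes fast. As the step size $\eta$ tends to zero, recovery takes $O(1/\eta)$ steps above it and a number of steps at least doubly exponential in $1/\eta$ below it.

## 1 Introduction

AI agents now work in teams that are too large to supervise member by member, and such teams bring risks that single agents do not [2]. The agents are often the first to see unsafe work. Yet if a report stops a task for which the team would have been paid, training teaches them to say nothing.

Casheekar and Tangirala [1] model this problem as a reporting game. Any witness can stop a task, and an auditor fines the silent agents it happens to inspect. Their strict elimination certificate decides, apart from ties, whether a fixed allocation of audits leads exact gradient updates from near silence to universal reporting. When audits are the only cost of silence, the certificate requires total deterrence above the total benefit $B$ of the unsafe tasks. Oversight must then grow with the team. Their experiments train with sampled updates, and they note that these experiments establish a minimum audit budget for no training algorithm.

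We ask for this minimum. An auditor need not keep one allocation throughout training. It can watch the policies, concentrate on some agents and move on once they report. The difficulty is that agents who are left alone keep learning. Those not yet audited sink deeper into silence, and those who have learned to report are drawn back while their co-witnesses stay silent. A lower bound must cover every way of dividing attention between the two.

We obtain three results.

1. Under sampled updates, the budget can be reused for every policy. Recovery is possible, apart from ties, exactly when the certificate would hold if each policy received the whole budget at once (Theorem 1). The cost of the certificate is a sum of loads, and the minimum budget replaces this sum by a maximum. A fixed rotation attains the minimum, and an auditor who sees every parameter cannot improve on it.
2. Under exact gradient flows, the auditor must also pay to hold earlier reporters in place. The minimum is the campaign width, even if unspent budget can be saved (Theorem 4). It can exceed the sampled minimum by a factor proportional to the size of the team.
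3. Smaller budgets cost training time. For small steps, the campaign width separates fast sampled recovery from doubly exponential delay (Theorem 6). Under exact flows, the cost of the original certificate reappears in the exponent of the recovery time (Proposition 7).

These results also change the price of sharing a policy. In the balanced games of [1], with $k$ witnesses per task, full sharing multiplies the cost of fixed audits by $k$. It multiplies the minimum budget for sampled training by the number of agents (Corollary 8).

## 2 The game and its audit schedules

We use the game of [1] in one unsafe context. There are $n$ agents and a nonempty finite set of tasks. Task $e$ has benefit $b_e>0$ and a witness set $W_e$ with $2\le |W_e|\le k$. Write $B=\sum_e b_e$. Agent $i$ is silent ($s_i=1$) or reports ($s_i=0$). An *allocation* $a\in[0,1]^n$ audits the agents independently, with indicators $I_i\sim\operatorname{Bernoulli}(a_i)$, and costs $\sum_i\kappa_i a_i$ for prices $\kappa_i>0$. With base costs $c_i\ge0$ and fines $F_i>0$, the team reward is

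$$
r=\sum_e b_e\prod_{i\in W_e}s_i-\sum_i s_i(c_i+F_iI_i).
$$

A partition $\mathcal G$ divides the agents into $G$ groups. Members of group $g$ are independently silent with probability $p_g=\sigma(\theta_g)$, where $\sigma$ is the sigmoid. Put $m_{eg}=|W_e\cap g|$ and let $D_g=\sum_{i\in g}(c_i+F_ia_i)$ be the group's *deterrence*. The expected reward is

$$
f(p)-\sum_gD_gp_g,\qquad f(p)=\sum_e b_e\prod_g p_g^{m_{eg}}.
$$

For $g\in S\subseteq\mathcal G$, the *load* $L_g(S)$ is the sum of $m_{eg}b_e$ over tasks whose witnesses all belong to groups in $S$. For an order $\pi=(g_1,\dots,g_G)$, put $S_j=\{g_j,\dots,g_G\}$. A vector $D$ *passes strict elimination* if $D_{g_j}>L_{g_j}(S_j)$ for all $j$ in some order. Otherwise greedy removal stops at a nonempty $S$ with $D_g\le L_g(S)$ for all $g\in S$.

**Sampled updates.** Step $t$ draws $N\ge2$ independent episodes. Let $r_u$ be the reward of episode $u$, let $\bar r$ be the mean reward, and let $X_{g,u}$ count the silent members of $g$ in episode $u$. With a constant step size $\eta>0$, the update is

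$$
\theta_g^{t+1}=\theta_g^t+\frac{\eta}{N-1}\sum_{u=1}^N(r_u-\bar r)X_{g,u}.\tag{1}
$$

This is REINFORCE [3] with the leave-one-out baseline [4], an unbiased estimator used to train language models [5].

**Exact flows.** Let $q(\theta)=\sigma(\theta)(1-\sigma(\theta))$. Gradient flow is $\dot\theta_g=q(\theta_g)(\partial_gf-D_g)$, and natural-gradient flow omits the factor $q$. Both have the form

$$
\dot y_g=\partial_gf(p)-D_g(t),\qquad y_g=\Psi(\theta_g).\tag{2}
$$

Here $\Psi(\theta)=2\theta+2\sinh\theta$ for gradient flow, so that $\Psi'=1/q$, and $\Psi(\theta)=\theta$ for natural-gradient flow. We call $y_g$ the group's *depth*.

**Schedules.** A *schedule* chooses an allocation at each time. The choice may depend on the whole past, including the current logits. The schedule has *budget* $A$ if every allocation costs at most $A$. It has *average budget* $A$ if its total cost before time $t$ is at most $At$ for every $t$.

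*Recovery* means $p\to0$. We call $A^*$ the *minimum budget* if two conditions hold. With any larger budget, some schedule gives almost sure recovery from each initialization. With any smaller budget, the best probability of recovery tends to zero as the initialization approaches universal silence.

To express budgets as numbers we use the *unit model*, in which $c_i=0$, $\kappa_i=F_i$, and the fines are fixed and exceed the budgets under discussion. An allocation then amounts to a vector $D\ge0$ with cost $\sum_gD_g$. The infimum cost of passing strict elimination, as in [1], is

$$
C=\min_\pi\sum_jL_{g_j}(S_j),\qquad B\le C\le kB.
$$

## 3 How much auditing recovery needs

### 3.1 Why sampling changes the budget

Consider a group that has learned to report and is no longer audited, while its co-witnesses are still silent. By Equation (2), an exact flow moves its depth back toward silence at a steady rate. A sampled update behaves differently. If all members report in all episodes, the sum in Equation (1) vanishes and the logit stays where it is.

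After $t$ steps, the odds of silence are typically at most of order $t$. An audit lasting a fixed fraction of $t$ therefore has a fixed chance of encountering reports and reinforcing them. If it succeeds, it leaves the group silent with probability of order $1/t$. The group then has a fixed chance of never sampling silence while the auditor deals with all the other groups. Neither chance shrinks as training goes on, so an auditor who tries at every time scale eventually succeeds.

### 3.2 An audit condition for sampled updates

Given a budget $A$, let $a^{(g)}$ be an allocation of cost at most $A$ that audits only members of $g$ and maximizes $D_g$. Write $\widehat D_g$ for the maximum.

Number the groups $0,\dots,G-1$ in any way and fix a *duty* $\phi\in(0,1]$. For $j\ge0$, the $j$th *visit* consists of the last $\lfloor\phi2^j\rfloor$ steps of $[2^j,2^{j+1})$. The *rotation* uses $a^{(g)}$ with $g=j\bmod G$ during this visit and audits nobody between visits. It has budget $A$ and average budget $\phi A$. It uses no information about witnesses, benefits, logits or the step size.

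**Theorem 1 (Recovery under sampled updates).** *Fix any $\eta>0$, $N\ge2$ and $A$, with arbitrary base costs, fines and prices.*

*(a) If $\widehat D$ passes strict elimination, the rotation with any duty gives $p^t\to0$ almost surely from every initialization. For each $\zeta>0$ there is a constant $Z$, independent of the initialization, such that with probability at least $1-\zeta$,*

$$
\max_gp_g^t\le\zeta\quad\text{for all }t\ge Z\Big(1+\sum_ge^{\theta_g^0}\Big).
$$

*(b) If a nonempty $S$ has $\widehat D_g<L_g(S)$ for all $g\in S$, there are $\gamma,Z>0$ such that every schedule with budget $A$ satisfies*

$$
\Pr\big(p_g^t\to1\text{ for all }g\in S\big)\ge1-Z\sum_{g\in S}e^{-\gamma\theta_g^0}.
$$

The time bound has the best possible dependence on the initialization. Under any audits, a group with a large logit $\theta$ waits about $e^\theta$ steps for its first report. The rotation loses only a factor that does not grow with the depth of the learned silence. Appendix A.1 proves part (a) by comparing training with an auxiliary process in which groups that have learned to report are forced to continue.

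The *weighted degeneracy* of the grouped witness graph is

$$
\Lambda=\max_{S\ne\varnothing}\min_{g\in S}L_g(S)=\min_\pi\max_jL_{g_j}(S_j).
$$

As for ordinary graphs [6], repeatedly removing a group of least load computes it.

**Corollary 2 (Minimum budget).** *In the unit model with sampled updates, the minimum budget is $\Lambda$. Among fixed allocations it is $C$. If the fines exceed $\Lambda$, every positive average budget suffices for recovery.*

When $\Lambda<A<B$, the team thus learns universal reporting although universal silence earns more at every step. The argument also applies without a team reward.

**Corollary 3 (Games with complementarities).** *Let finitely many players choose actions in $\{0,1\}$ and apply Equation (1) to their own payoffs. Let $\Delta_i(S)$ be player $i$'s gain from action 1 when exactly the other players in $S$ choose 1. Suppose $\Delta_i$ is nondecreasing and $\Delta_i(\varnothing)<0$. At each step a planner sets nonnegative charges on action 1 whose sum over players is at most $A$. The minimum budget for convergence to the all-zero profile is*

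$$
\max\Big\{0,\ \max_{S\ne\varnothing}\min_{i\in S}\Delta_i(S)\Big\}.
$$

### 3.3 The budget for exact gradients

The rest of this section uses the unit model. For a set $R$ of groups, let $\ell_g(R)$ be the value of $\partial_gf$ at the corner where the groups in $R$ report and all others are silent. For $g\notin R$, this is $L_g(\mathcal G\setminus R)$. The sum $\sum_{g\in R}\ell_g(R)$ is the benefit of the tasks with exactly one reporting witness. It is the cost of holding $R$ in place, since a task with two reporters rewards neither for turning silent alone.

A *move* is a pair $(R,g)$ with $g\notin R$. It holds $R$ while teaching $g$ to report, and its cost is

$$
\sum_{h\in R\cup\{g\}}\ell_h(R).
$$

A *campaign* is a sequence of moves $(R_1,g_1),\dots,(R_m,g_m)$ with

$$
R_1=\varnothing,\qquad R_{j+1}\subseteq R_j\cup\{g_j\},\qquad R_m\cup\{g_m\}=\mathcal G.
$$

The inclusion lets the auditor release groups, and the campaign is *monotone* if it never does. Its *width* is the largest cost of a move. The *campaign width* $\Gamma$ is the least width of a campaign. We have $\Lambda\le\Gamma\le C$ (Appendix A.2).

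**Theorem 4 (Recovery under exact flows).** *Consider either flow in Equation (2).*

*(a) If $A>\Gamma$, then from every initialization some schedule with budget $A$ gives $p(t)\to0$.*

*(b) Let $\beta\in(0,1)$ satisfy $A<(1-\beta)^k\Gamma$, and let $p_g(0)>1-\beta$ for all $g$. Under every schedule with average budget $A$, at every time some task completes with probability at least $(1-\beta)^k$.*

*The minimum budget and the minimum average budget therefore both equal $\Gamma$.*

Part (a) carries out a campaign. For part (b), consider the first time the set of groups that have left silence is one that no cheap campaign reaches. By Equation (2), each group has been paid its marginal reward for silence up to the last moment it was out of silence. These payments add up to nearly $\Gamma$ at every earlier instant, which the budget cannot cover.

**Proposition 5 (Complexity).** *For integer benefits written in binary, deciding whether $\Gamma\le A$ is PSPACE-complete, even when every group has two members. In some games, no optimal campaign is monotone.*

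### 3.4 The cost in training time

The minimum for sampled updates is $\Lambda$ at every positive step size, while the minimum for their small-step limit is $\Gamma$. The two are consistent because sampled recovery below $\Gamma$ becomes very slow as the step shrinks.

**Theorem 6 (Fast and slow recovery).** *Fix the game, the batch size and the initialization, and use sampled updates.*

*(a) If $A>\Gamma$ and $\zeta>0$, there are a constant $Z$ and schedules with budget $A$ under which $\max_gp_g^{\lceil Z/\eta\rceil}\le\zeta$ with probability tending to one as $\eta\to0$.*

*(b) Let $A$, $\beta$ and the initialization be as in Theorem 4(b). There is a $c>0$ such that the following holds for all small $\eta$ and every schedule with average budget $A$. With probability at least $1-e^{-c/\eta}$, at every step $t\le\exp(e^{c/\eta})$ the policy completes some task with probability at least $(1-\beta)^k$.*

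Above $\Gamma$, the time still depends strongly on the budget, because groups sink deeper while they wait for their turn.

**Proposition 7 (Time and budget).** *Consider either flow. Fix $\beta\in(0,1/2)$, let $y_\beta$ be the depth at which $p_g=1-\beta$, and start every group at depth $y_0>y_\beta$. Let $T^*$ be the infimum of the times at which a schedule with budget $A>0$ achieves $\max_gp_g\le\beta$. Then*

$$
T^*\ge\frac{y_0-y_\beta}{A}\exp\Big(\frac{(1-\beta)^kC}{A}\Big).
$$

*If some monotone campaign has width at most $A/4$ and $\beta\le A/(4kB)$, then*

$$
T^*\le\frac{4G(y_0+y_\beta)}{A}\exp\Big(\frac{4kB}{A}\Big).
$$

For fixed $k$, both exponents are of order $B/A$. On graphs with narrow monotone campaigns, dividing the budget of the certificate by $x$ therefore costs time exponential in $x$, up to the prefactors.

### 3.5 The cost of sharing a policy

The balanced family of [1] has $k$ roles of $n/k$ agents each. Its $B=(n/k)^2$ unit tasks have one witness from each role, and every agent witnesses $n/k$ tasks. We also view a graph as a game with one unit task per edge.

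**Corollary 8 (Separations).** *With one policy per agent, a cycle on $n\ge3$ agents has $\Lambda=2$, $\Gamma=3$ and $C=n$. Cubic expanders have $\Lambda=3$, $\Gamma=\Theta(n)$ and $C=3n/2$. The balanced family has the following minimum budgets under sampled updates.*

| Grouping | Fixed allocations, $C$ | All schedules, $\Lambda$ |
|---|---|---|
| One shared policy | $n^2/k$ | $n^2/k$ |
| One policy per role | $n^2/k^2$ | $n^2/k^2$ |
| One policy per agent | $n^2/k^2$ | $n/k$ |

With fixed audits, nothing is gained by splitting policies once co-witnesses are separated. With a schedule, splitting the roles saves a further factor $n/k$.

## 4 Related work

The game, the loads and strict elimination are due to Casheekar and Tangirala [1], whose theorem treats fixed audits and exact updates. Ordering agents so that each needs a smaller incentive is also the idea behind divide-and-conquer contracts [7, 8] and targeting in supermodular games [9]. Those incentives are all in place at once.

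Moving enforcement between targets is an old idea in criminology. Sherman [10] proposed rotating crackdowns to exploit deterrence that lingers, and Kleiman and Kilmer [11] showed how concentrating sanctions can tip a population into compliance. Theorem 1 gives a sharp form of these ideas for policy-gradient learners, where the lingering deterrence comes from the update itself.

Zhang et al. [12] steer arbitrary no-regret learners with vanishing average payments, building on $k$-implementation [13]. Their mediator can make offers to all players at once and pays only for the outcomes that occur. Our auditor pays for the total deterrence it offers, whatever the agents do. Huang et al. [14] study the cost of moving best-responding players between equilibria.

Campaigns adapt the crusades of Bienstock and Seymour [15]. The closest precedent for Theorem 4 is the work of Drakopoulos, Ozdaglar and Tsitsiklis [16], who relate the budget for curing an epidemic quickly to cutwidth. A variant of cutwidth also governs the speed of noisy best responses in coordination games [17]. In both settings each node has two states. Our learners accumulate their whole history, and we identify the threshold exactly. The slowdown that accumulated history causes in iterated elimination was studied by Wu, Xu and Yao [18].

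Noise can select among equilibria [19], but Theorem 1(b) shows that sampling noise alone rarely ends deep silence. Mei et al. [20] prove convergence of sampled policy gradient at arbitrary constant step sizes for a single bandit learner.

## 5 Discussion

The game has three audit requirements. Fixed audits need $C$. Recovery on the time scale of the exact gradient needs $\Gamma$, and eventual recovery under sampling needs $\Lambda$. With one policy per agent and a bounded load per agent, $\Lambda$ stays bounded however large the team becomes. An analysis of exact gradients can therefore declare recovery impossible at budgets where sampled training recovers with probability one.

By Theorem 6, that recovery can take far longer than any practical run, and $\Gamma$ is the relevant figure for an auditor facing small steps and a deadline. The constant $Z$ in our proof of Theorem 1(a) also grows very quickly with the number of groups. We have not determined its best value.

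Our results concern separately adjustable logits, and we report no experiments. Theorem 1 uses the fact that a batch with no variation in a group's actions leaves that group unchanged. It does not cover PPO with momentum, entropy bonuses or features shared across contexts. We do not decide budgets exactly at a threshold. With base costs, Theorem 4 places the minimum for exact flows between $\Gamma-\sum_ic_i$ and $\Gamma$, because base costs act as free audits. Its exact value in that case is open.

## A Proofs

Each $\partial_gf$ is a polynomial with nonnegative coefficients and degree below $k$. Hence $\ell_g(R)$ is nonnegative and nonincreasing in $R$. Separating the monomials that contain a variable from $R$ gives

$$
\partial_gf(p)\ge(1-\beta)^k\ell_g(R)\qquad\text{if }p_h\ge1-\beta\text{ for all }h\notin R,\tag{S1}
$$

$$
\partial_gf(p)\le\ell_g(R)+\beta\ell_g(\varnothing)\qquad\text{if }p_h\le\beta\text{ for all }h\in R.\tag{S2}
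$$

Also $\sum_g\ell_g(\varnothing)\le kB$, and $\ell_g(\mathcal G)=0$ because every task has at least two witnesses.

### A.1 The rotation and sampled learning

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history before the draws of step $t$. Let $\xi_g=\theta_g^{t+1}-\theta_g^t$. Put $K=2nN$ and $M=\eta M_0$, where $M_0=2n\big(B+\sum_i(c_i+F_i)\big)$. Then

$$
\mathbb E_t\xi_g=\eta\,q(\theta_g^t)\big(\partial_gf(p^t)-D_g^t\big),\qquad|\xi_g|\le M,\qquad\Pr\nolimits_t(\xi_g\ne0)\le Kq(\theta_g^t).\tag{S3}
$$

The first identity holds because $\xi_g/\eta$ is the unbiased sample covariance of the reward and the score $X_g-|g|p_g$. For the last bound, $\xi_g=0$ if all $N|g|$ draws of the group agree, and they disagree with probability at most $nN\min(p_g,1-p_g)$.

We use $\frac14e^{-|x|}\le q(x)\le e^{-|x|}$. With $Y_t=\sum_ge^{\theta_g^t}$ and $K_1=GK(e^M-1)$, Equation (S3) gives

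$$
\mathbb E_tY_{t+1}\le Y_t+K_1.\tag{S4}
$$

**Lemma S1 (One visit).** *Let $\epsilon>0$, and let $x_t$ be an adapted real process whose increments $\xi$ satisfy*

$$
|\xi|\le M,\qquad\Pr\nolimits_t(\xi\ne0)\le Kq(x_t),\qquad\mathbb E_t\xi\le-\epsilon q(x_t).
$$

*(i) With $\gamma=\min\{1,1/M,\epsilon/(2KM^2)\}$, we have $\mathbb E_te^{\gamma\xi}\le1-\frac12\gamma\epsilon q(x_t)$.*

*(ii) There is a $\nu\in(0,1)$, depending only on $M,K,\epsilon$, with the following property. For each $H\ge1$ there is a $\rho(H)>0$ such that, for all large integers $T$ and all $x_0\le\log(HT)$, the process reaches $(-\infty,-\log(\nu T)]$ within $T$ steps with probability at least $\rho(H)$. The hypotheses are needed only until that hitting time or time $T$.*

*Proof.* Part (i) follows from $e^z\le1+z+z^2$ for $|z|\le1$ and $\mathbb E_t\xi^2\le KM^2q(x_t)$.

For (ii), put $u=\gamma^{-1}\log4$, $\nu=\min\{\frac12,\gamma\epsilon e^{-1-u}/128\}$ and $h=\log(\nu T)$, and take $T$ large enough that $h>0$.

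First suppose $-h<x_0\le h$, and let $\tau$ be the exit time from $(-h,h+u)$. By (i), $e^{\gamma x_{t\wedge\tau}}$ is a supermartingale, so an exit at the top has probability at most $e^{-\gamma u}=1/4$. Let $\Phi(x)=e^{\gamma x}-e^{-\gamma x}$. Since $\mathbb E_te^{-\gamma\xi}\ge1+\gamma\epsilon q(x_t)$, the drift of $\Phi(x_t)$ before $\tau$ is at most

$$
-\tfrac12\gamma\epsilon\,q(x_t)\big(e^{\gamma x_t}+e^{-\gamma x_t}\big)\le-\tfrac18\gamma\epsilon\,e^{-(1-\gamma)(h+u)}.
$$

Also $\Phi(x_0)-\Phi(x_{t\wedge\tau})\le2e^{1+\gamma h}$. Optional stopping gives

$$
\mathbb E\tau\le\frac{16e^{1+h+u}}{\gamma\epsilon}\le\frac T8.
$$

Thus $\Pr(\tau>T/2)\le1/4$, and the process exits at the bottom within $T/2$ steps with probability at least $1/2$.

Now suppose $h<x_0\le\log(HT)$. Call an increment *good* if it is at most $-d$, where $d=\epsilon/(2K)$. From

$$
-\epsilon q(x_t)\ge\mathbb E_t\xi\ge-dKq(x_t)-M\Pr\nolimits_t(\text{good})
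$$

we obtain $\Pr_t(\text{good})\ge\epsilon q(x_t)/(2M)$. A nonzero increment is therefore good with conditional probability at least $\epsilon/(2MK)$. While $h<x_t\le\log(HT)$, each step has a nonzero increment with probability at least $\epsilon/(8MHT)$.

Put $m=\lceil\log(H/\nu)/d\rceil$. For $T\ge2m$, the next nonzero increment arrives within $\lfloor T/(2m)\rfloor\ge T/(4m)$ steps and is good with probability at least

$$
\rho'=\frac{\epsilon}{2MK}\Big(1-e^{-\epsilon/(32MHm)}\Big).
$$

At most $m$ such increments in succession bring the process to $h$ or below within $T/2$ steps. The first case then gives $\rho(H)=(\rho')^m/2$. ∎

In the next two lemmas, $\widehat D$ passes strict elimination along $g_1,\dots,g_G$, the schedule is the rotation, and $Q=2^{G^2}$. Constants may depend on the game, $A$, $\eta$, $N$ and $\phi$. They do not depend on $T$ or on the initialization.

**Lemma S2 (One attempt).** *There are $\nu_*,\rho_*>0$ such that the following holds for every large power of two $T$ and every $s\le T$. Conditional on any history up to $s$ with $Y_s\le T$, the event*

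$$
\mathcal E_T=\big\{\theta_g^{QT}\le-\log(\nu_*T)\text{ for all }g\big\}
$$

*has probability at least $\rho_*$.*

*Proof.* The interval $[T,QT)$ contains $G$ consecutive rounds of $G$ visits. Select the visit to $g_i$ in round $i$, and let $t_i$ be its first step. It lasts at least $T'=\lfloor\phi T\rfloor\ge\phi T/2$ steps. Take $\nu$ from Lemma S1 with

$$
\epsilon=\eta\min_i\big(\widehat D_{g_i}-L_{g_i}(S_i)\big)>0,
$$

and put $\nu_*=\nu\phi/2$.

Define an auxiliary law $\widetilde\Pr$ for the steps from $s$ to $QT$. Group $g_i$ becomes *frozen* at the first time in $[t_i,t_i+T']$ at which its logit is at most $-\log(\nu T')$, if there is one. From then on its members report in every episode. All other draws and the update rule are unchanged. A frozen logit never moves. The other logits satisfy Equation (S3) with the frozen probabilities replaced by zero, so Equation (S4) also holds under this law.

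Let $\mathcal A_i$ be the event that $g_1,\dots,g_i$ all become frozen. We show by induction that $\widetilde\Pr(\mathcal A_i)\ge\rho_i>0$, starting from $\rho_0=1$. By Equation (S4),

$$
\widetilde{\mathbb E}\,Y_{t_i}\le(1+K_1Q)T.
$$

With $H_i=4(1+K_1Q)/(\phi\rho_{i-1})$, Markov's inequality gives

$$
\widetilde\Pr\big(\mathcal A_{i-1}\cap\{Y_{t_i}\le H_iT'\}\big)\ge\rho_{i-1}/2.
$$

This event is determined by time $t_i$. On it the earlier groups always report, so the marginal reward of $g_i$ is at most $L_{g_i}(S_i)$, whatever the later groups do. During the visit and until it is frozen, the logit of $g_i$ satisfies the hypotheses of Lemma S1. We may therefore take $\rho_i=\rho_{i-1}\rho(H_i)/2$. Note that $\mathcal A_G\subseteq\mathcal E_T$ under the auxiliary law.

It remains to return to the true law. The logits are the same function of the draws under both laws. For a sequence of draws that is possible under $\widetilde\Pr$, independence shows that the true probability equals the auxiliary probability times one factor $1-p_g$ for each forced report. There are at most $nNQT$ such factors, and each is at least $1-1/(\nu_*T)$. For large $T$,

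$$
\Pr(\mathcal E_T)\ge\rho_G\Big(1-\frac1{\nu_*T}\Big)^{nNQT}\ge\rho_G\,e^{-2nNQ/\nu_*}=:\rho_*.\qquad∎
$$

**Lemma S3 (Reporting persists).** *Conditional on any history in $\mathcal E_T$, with probability $1-O(1/T)$ no logit increases after time $QT$ and all logits tend to $-\infty$.*

*Proof.* Let $\tau\ge QT$ be the first step in which at least two of the $nN$ action draws are silent. In the steps from $QT$ until $\tau$, no task completes. If no draw is silent, nothing changes. If the only silent draw belongs to $i\in g$, then $\theta_g$ changes by $-\eta(c_i+F_iI_i)/N\le0$ and the other logits stay fixed. Hence

$$
z_g^t=e^{\theta_g^t}\mathbf 1\{\tau\ge t\}
$$

is nonincreasing for $t\ge QT$ and is at most $1/(\nu_*T)$.

Since $\widehat D_g>0$, some member $i$ of $g$ has positive deterrence during visits to $g$. Consider a step $t\le\tau$ of such a visit. For large $T$, with probability at least a constant times $z_g^t$, the only silent draw is that of $i$ in the first episode and $i$ pays a positive amount. This lowers $\theta_g$ by at least a fixed positive amount. So for some $c_0>0$, every step of a visit to $g$ satisfies

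$$
\mathbb E_t\big[z_g^t-z_g^{t+1}\big]\ge c_0(z_g^t)^2.
$$

Telescoping shows that $\mathbb E(z_g^t)^2$ sums to $O(1/T)$ over these steps.

The gap after a visit to $g$, up to the next visit to $g$, is at most $2^{G+2}/\phi$ times as long as that visit. By monotonicity, the gaps also contribute $O(1/T)$. At most $2^GQT$ steps precede the first such visit, and each contributes $O(T^{-2})$. Thus $\sum_{t\ge QT}\mathbb E(z_g^t)^2=O(1/T)$.

A union bound over pairs of draws now gives

$$
\Pr(\tau<\infty)\le(nN)^2\sum_g\sum_{t\ge QT}\mathbb E(z_g^t)^2=O(1/T).
$$

The same sum shows that $z_g^t\to0$ almost surely. On $\{\tau=\infty\}$, this means $\theta_g^t\to-\infty$. ∎

*Proof of Theorem 1(a).* Fix $\zeta>0$. Choose $m$ with $(1-\rho_*)^m\le\zeta/4$, and then a power of two $Q'\ge Q$ with $m(1+K_1Q)/Q'\le\zeta/4$. Choose $T_\zeta$ so that for $T\ge T_\zeta$ both lemmas apply, the failure probability in Lemma S3 is at most $\zeta/2$, and $1/(\nu_*T)\le\zeta$.

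Let $T_1$ be the least power of two with $T_1\ge\max(T_\zeta,Y_0)$, and put $T_{j+1}=Q'T_j$. Put $s_1=0$ and $s_{j+1}=QT_j$. By Equation (S4),

$$
\Pr(Y_{s_j}>T_j)\le(1+K_1Q)/Q'.
$$

The events $\mathcal E_{T_1},\dots,\mathcal E_{T_{j-1}}$ are determined by time $s_j$. Lemma S2 therefore bounds the probability that none of $\mathcal E_{T_1},\dots,\mathcal E_{T_m}$ occurs by

$$
(1-\rho_*)^m+m(1+K_1Q)/Q'\le\zeta/2.
$$

Apply Lemma S3 to the first one that occurs. With probability at least $1-\zeta$, we have $p^t\to0$ and $\max_gp_g^t\le\zeta$ for all $t\ge QT_m$. Here $QT_m\le Z(1+Y_0)$ with $Z$ independent of $Y_0$. Since $\zeta$ was arbitrary and the rotation does not depend on it, recovery is almost sure. ∎

*Proof of Theorem 1(b).* Choose $\beta$ with $(1-\beta)^kL_g(S)>\widehat D_g$ for all $g\in S$, and put $h=\sigma^{-1}(1-\beta)$. Let $\tau$ be the first time a logit in $S$ is below $h$. Every schedule with budget $A$ has $D_g^t\le\widehat D_g$. By Equations (S1) and (S3), each $-\theta_g^t$ with $g\in S$ satisfies the hypotheses of Lemma S1 before $\tau$, with a common $\epsilon$.

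Each $\exp(-\gamma\theta_g^{t\wedge\tau})$ is then a nonnegative supermartingale, and the maximal inequality gives

$$
\Pr(\tau<\infty)\le e^{\gamma h}\sum_{g\in S}e^{-\gamma\theta_g^0}.
$$

Almost surely these supermartingales converge and have summable drifts. On $\{\tau=\infty\}$, each $\theta_g^t$ with $g\in S$ thus has a limit in $[h,\infty]$, and $\sum_tq(\theta_g^t)e^{-\gamma\theta_g^t}<\infty$. The limit must be infinite. ∎

*Proof of Corollary 2.* In any order, the first member of a set $S$ has load at least $\min_{g\in S}L_g(S)$. Removing a group of least load at each stage gives an order whose loads are all of this form. The two expressions for $\Lambda$ therefore agree.

In the unit model $\widehat D_g=A$. Theorem 1(a) applies if $A>\Lambda$, and Theorem 1(b) applies if $A<\Lambda$. Taking $\phi$ small gives the claim about average budgets.

The proof of (a) uses only that the allocation in force during visits to $g$ gives it the stated deterrence. It therefore covers every fixed allocation that passes strict elimination, and one exists for every budget above $C$. If a fixed $D$ costs less than $C$, add a small constant to every coordinate while keeping the cost below $C$. The new vector fails strict elimination, so $D_g<L_g(S)$ on some nonempty $S$. The proof of (b) applies with $D$ in place of $\widehat D$. ∎

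*Proof of Corollary 3.* Equation (S3) holds, for suitable $M$, with $\partial_if(p)$ replaced by the expected gain from action 1. This gain is continuous and nondecreasing in $p$.

Above the stated budget, greedy removal gives an order with $\Delta_{g_j}(S_j)<A$. The proof of Lemma S2 applies with $\Delta$ in place of $L$. Near the all-zero profile, every gain is below a negative constant. The supermartingale argument of Theorem 1(b), with signs reversed, shows that $p^t\to0$ after $\mathcal E_T$ with probability $1-O(T^{-\gamma})$. This replaces Lemma S3 in the proof of almost sure convergence.

Below the stated budget, some nonempty $S$ has $\Delta_i(S)>A$ for all $i\in S$. By continuity and monotonicity, these gains exceed $A$ by a fixed margin whenever the players in $S$ are close enough to action 1. The proof of Theorem 1(b) then applies. ∎

### A.2 Campaigns and exact learning

For any nonempty $S$, the first move that adds a member $g$ of $S$ costs at least $L_g(S)$. Hence $\Gamma\ge\Lambda$. In the monotone campaign along an order, move $j$ costs at most $\sum_{i\le j}L_{g_i}(S_i)$. Hence $\Gamma\le C$.

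*Proof of Theorem 4(a).* Take a campaign of width $w<A$, and choose $\beta\in(0,1/2)$ and $v>0$ with $w+\beta kB+2v\le A$. In phase $j$, set

$$
D_g=\begin{cases}\ell_g(R_j)+\beta\ell_g(\varnothing)+v/G,&g\in R_j,\\ \ell_g(R_j)+\beta\ell_g(\varnothing)+v,&g=g_j,\\0,&\text{otherwise.}\end{cases}\tag{S5}
$$

This costs at most $A$. Suppose $p_g\le\beta$ for all $g\in R_j$ when the phase begins. By Equation (S2), as long as this holds we have $\dot y_g\le-v/G$ on $R_j$ and $\dot y_{g_j}\le-v$. The condition therefore persists, and $p_{g_j}\le\beta$ after a finite time. End the phase then. The condition for phase $j+1$ holds because $R_{j+1}\subseteq R_j\cup\{g_j\}$.

After the last phase, set $D_g=\beta\ell_g(\varnothing)+v/G$ for all $g$. Since $\ell_g(\mathcal G)=0$, every depth decreases at rate at least $v/G$ forever. ∎

We state the lower bound with an error term so that it also applies to sampled paths.

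**Lemma S4 (The barrier).** *Let $p(t)$, $0\le t\le\bar t$, be continuous or a right-continuous step function. Put $R(t)=\{g:p_g(t)\le1-\beta\}$ and assume $R(0)=\varnothing$. Let $D(t)\ge0$ have average budget $A$, and let $\epsilon\ge0$ satisfy $A+G\epsilon<(1-\beta)^k\Gamma$. Suppose that*

$$
\int_0^t\big(\partial_gf(p(s))-D_g(s)\big)\,ds\le\epsilon t\qquad\text{whenever }g\in R(t).\tag{S6}
$$

*Then at every $t\le\bar t$, some task has no witness in a group of $R(t)$.*

*Proof.* A *partial campaign* satisfies the conditions for a campaign except the final one. Call a set *reachable* if it is empty, or if it is contained in $R_m\cup\{g_m\}$ for a partial campaign whose moves all cost less than $\Gamma$. Subsets of reachable sets are reachable, and $\mathcal G$ is not reachable. We claim that

$$
R\text{ reachable},\quad R\subseteq U,\quad\sum_{g\in U}\ell_g(R)<\Gamma\quad\Longrightarrow\quad U\text{ reachable}.\tag{S7}
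$$

Indeed, release all groups outside $R$ and add the members of $U\setminus R$ one at a time. Each of these moves costs at most $\sum_{g\in U}\ell_g(R)$, because the $\ell_g$ are nonnegative and nonincreasing.

No reachable set contains a witness of every task. Otherwise some $U=R_m\cup\{g_m\}$ as above would contain one, so $\ell_g(U)=0$ for $g\notin U$, and

$$
\sum_{g\in\mathcal G}\ell_g(U)\le\sum_{g\in U}\ell_g(R_m)<\Gamma.
$$

Equation (S7) would make $\mathcal G$ reachable. It therefore suffices to show that $R(t)$ is always reachable.

Suppose not. There is a first time $t>0$ at which $R(t)$ is unreachable. This is clear for step functions. For continuous $p$, the set of such times is closed, being the union over unreachable $U$ of the sets $\{t:p_g(t)\le1-\beta\text{ for all }g\in U\}$.

Let $\tau_g=\sup\{s\le t:g\in R(s)\}$, with $\tau_g=0$ if this set is empty. By Equation (S6) and continuity of the integral,

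$$
\sum_g\int_0^{\tau_g}\partial_gf(p(s))\,ds\le(A+G\epsilon)t.\tag{S8}
$$

For $0<s<t$, put $U(s)=\{g:\tau_g\ge s\}$. This set contains $R(t)$, so it is unreachable. It also contains $R(s)$, which is reachable. By Equation (S7), $\sum_{g\in U(s)}\ell_g(R(s))\ge\Gamma$. By Equation (S1), the left side of Equation (S8) is

$$
\int_0^t\sum_{g\in U(s)}\partial_gf(p(s))\,ds\ge(1-\beta)^k\Gamma t,
$$

which is a contradiction. ∎

*Proof of Theorem 4(b).* The integral in Equation (S6) equals $y_g(t)-y_g(0)$, which is negative when $g\in R(t)$. Apply Lemma S4 with $\epsilon=0$. A task with no witness in $R(t)$ completes with probability at least $(1-\beta)^k$. ∎

### A.3 Time bounds

We use Freedman's inequality [21] in the following form. If a martingale starts at zero, has increments bounded by $a$ in absolute value and has total conditional variance at most $v$, then its absolute value ever reaches $x$ with probability at most $2\exp\big(-x^2/(2v+2ax)\big)$.

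*Proof of Theorem 6.* Put $y_g^t=\Psi(\theta_g^t)$ with $\Psi(\theta)=2\theta+2\sinh\theta$. We have $\Psi'=1/q\le4+|\Psi|$, $|\Psi''|\le\Psi'$ and $\Psi'(\theta+x)\le e^{|x|}\Psi'(\theta)$. For $\eta M_0\le1$, Taylor's theorem gives

$$
\Big|y_g^{t+1}-y_g^t-\frac{\xi_g}{q(\theta_g^t)}\Big|\le\frac{2\xi_g^2}{q(\theta_g^t)}.
$$

By Equation (S3), it follows that

$$
y_g^t=y_g^0+\eta\sum_{s<t}\big(\partial_gf(p^s)-D_g^s\big)+\Xi_g^t+O(\eta^2t).\tag{S9}
$$

Here $\Xi_g$ is a martingale whose increment at step $t$ has size $O(\eta(4+|y_g^t|))$ and conditional variance $O(\eta^2(4+|y_g^t|))$. The constants do not depend on $\eta$ or on the schedule.

Fix $\delta\in(0,1]$, and let $\tau$ be the first $t$ at which $|\Xi_g^t|>\delta(1+\eta t)$ for some $g$. Deterrence is bounded because the fines are fixed, so Equation (S9) gives $|y_g^t|=O(1+\eta t)$ for $t<\tau$.

For an integer $j\ge0$, consider $\Xi_g^{t\wedge\tau}$ over the times with $1+\eta t<2^{j+1}$. Its increments are $O(\eta2^j)$ and its total conditional variance is $O(\eta4^j)$. Freedman's inequality with $x=\delta2^j$ gives

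$$
\Pr\big(2^j\le1+\eta\tau<2^{j+1}\big)\le2Ge^{-3c/\eta}
$$

for some $c>0$ that depends on $\delta$ but not on $j$, $\eta$ or the schedule. At most $4e^{c/\eta}$ values of $j$ occur up to step $\exp(e^{c/\eta})$. For small $\eta$ we conclude that

$$
\Pr\big(\tau\le\exp(e^{c/\eta})\big)\le e^{-c/\eta}.\tag{S10}
$$

For (a), take the piecewise constant schedule of Theorem 4(a) for gradient flow from this initialization. Let $Z$ be a time at which all its probabilities are below $\zeta$. At step $t$, use the allocation of flow time $\eta t$. Since $\delta$ is arbitrary, Equations (S9) and (S10) show that the sampled depths satisfy the integral form of Equation (2) on $[0,Z+1]$, up to an error that tends to zero uniformly in probability. The right side of Equation (2) is Lipschitz in $y$, so Gronwall's inequality gives the claim.

For (b), choose $\epsilon>0$ with $A+G\epsilon<(1-\beta)^k\Gamma$. Put

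$$
\mu=\min_gy_g^0-\Psi(\sigma^{-1}(1-\beta))>0,\qquad\delta=\min\{1,\mu/2,\epsilon/2\}.
$$

Extend $p^t$ and $D^t$ as constants on $[\eta t,\eta(t+1))$. This preserves the average budget. If $t<\tau$ and $p_g^t\le1-\beta$, then $y_g^t-y_g^0\le-\mu$. For $s\in[\eta t,\eta(t+1))$ and small $\eta$, Equation (S9) gives

$$
\int_0^s(\partial_gf-D_g)\le-\mu+\delta(1+\eta t)+O(\eta^2t)+\eta kB\le\epsilon s.
$$

Lemma S4 therefore applies up to every step before $\tau$, and Equation (S10) completes the proof. ∎

*Proof of Proposition 7.* Put $\mu=y_0-y_\beta$ and $\chi=(1-\beta)^k$. Given a successful schedule, order the groups by the first times $t_1\le\dots\le t_G$ at which their depths reach $y_\beta$. Write $L_j=L_{g_j}(S_j)$. On $[0,t_j]$, all groups in $S_j$ have probability at least $1-\beta$. Equations (2) and (S1) give

$$
\int_0^{t_j}D_{g_j}\ge\mu+\chi L_jt_j.
$$

Let $P_j=\mu+\chi\sum_{i\le j}L_it_i$. The budget gives $P_j\le At_j$ for $j\ge1$, so

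$$
P_{j-1}=P_j-\chi L_jt_j\le P_j(1-\chi L_j/A)\le P_je^{-\chi L_j/A}.
$$

Since $P_0=\mu$ and $\sum_jL_j\ge C$, we obtain $At_G\ge\mu e^{\chi C/A}$.

For the upper bound, use Equation (S5) with $v=A/4$ along the monotone campaign. Now let $t_j$ be the end of phase $j$, with $t_0=0$. At time $t_{j-1}$, the depth of $g_j$ is at most $y_0+\ell_{g_j}(\varnothing)t_{j-1}$. It falls at rate at least $v$ until it reaches $-y_\beta$. Hence

$$
t_j\le\Big(1+\frac{\ell_{g_j}(\varnothing)}v\Big)t_{j-1}+\frac{y_0+y_\beta}v.
$$

Iterating over the $G$ phases gives $t_G\le G(y_0+y_\beta)v^{-1}e^{kB/v}$. ∎

### A.4 Complexity of the campaign width

*Proof of Proposition 5.* A nondeterministic algorithm can guess a campaign while storing only its current move. By Savitch's theorem, the problem is in PSPACE.

For hardness we use the pebble game on a directed acyclic graph. A pebble may be placed on a vertex whose predecessors all carry pebbles, and any pebble may be removed. Deciding whether a target vertex can be pebbled with at most $s$ pebbles is PSPACE-complete [22]. The version in [22] also lets a pebble slide to a successor, which lowers the number needed by exactly one when the target has a predecessor [23].

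Let the vertices be $1,\dots,m$ in topological order, and assume $1\le s\le m$. A *token* is a pair $(x,i)$ with $1\le x\le m$ and $1\le i\le s$, read as pebble $i$ on vertex $x$. Distinct tokens *conflict* if they use the same pebble. A set of tokens *covers* the vertices that occur in it.

Create a group of two agents for every token, and one more such group $z$. We regard $z$ as sitting at a new vertex $m+1$ whose only predecessor is the target. A *task of weight $\omega$ on $X$* has benefit $\omega/2$ and is witnessed by both members of every group in $X$. It adds $\omega$ to $\ell_g(R)$ if $g\in X$ and $X\cap R=\varnothing$, and it adds nothing otherwise.

Put $\omega_x=(2ms)^{m+1-x}$, $H=\omega_1$ and $A=3Hms$. Create the following tasks.

1. For each group $u$ at a vertex $x$ and each predecessor $x'$ of $x$, create a task of weight $\omega_x$ on $u$ together with all tokens at $x'$.
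2. For each pair of distinct tokens that do not conflict, create a task of weight $H$ on the pair.
3. For each token $u$, create a task of benefit $H$ witnessed by one member of $u$ and both members of $z$.
4. For a token $u$ at $x$, let $O_u$ be the total weight of the tasks of type 1 that contain $u$ and were created for groups at later vertices. Then $O_u\le ms\,\omega_{x+1}<\omega_x\le H$. Create a task of weight $A-O_u-H(1+m(s-1))$ on $\{u\}$. Also create one task of weight $A-H(2ms-s)$ on $\{z\}$.

All benefits are positive and have polynomially many bits. Doubling them and $A$ makes them integers.

Suppose $z\notin R$. Only tasks of type 3 can have exactly one reporting witness, so holding $R$ costs $H|R|$. Each token has $m(s-1)$ nonconflicting partners. Summing the contributions, the move that adds a token $u$ at $x$ costs

$$
A-O+H\cdot\#\{\text{tokens in }R\text{ conflicting with }u\}+\omega_x\cdot\#\{\text{predecessors of }x\text{ not covered by }R\}
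$$

for some $O\in[0,O_u]$. This is at most $A$ exactly when both counts vanish. The move that adds $z$ costs

$$
A+H(s-|R|)+\mathbf 1\{R\text{ does not cover the target}\}.
$$

Consider a campaign of width at most $A$ up to its first addition of $z$. Its sets of tokens have no conflicts, so they have at most $s$ members. Their covered vertices describe a legal pebbling. Adding $z$ then requires the target to be covered.

Conversely, take a pebbling with $s$ labeled pebbles. Treat placements as moves and removals as releases. Once the target is pebbled, add the token $(1,i)$ for every pebble $i$ that is off the graph, and then add $z$. All these moves cost at most $A$. With $z$ reporting, holding costs vanish. Add the remaining tokens in increasing order of vertex, with no releases. Their predecessors are covered, so each move costs at most $A-H$. This is a campaign of width at most $A$.

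For the path $1\to2\to3$ with target 3 and $s=2$, the construction has $\Gamma\le A$. A monotone campaign of that width would hold three tokens without conflicts before adding $z$, which is impossible. ∎

### A.5 The examples

*Proof of Corollary 8.* If $L_g(\mathcal G)$ has the same value for all $g$, that value is $\Lambda$. This gives every stated value of $\Lambda$. If no group contains two witnesses of a task, every order counts each benefit once, so $C=B$. A single group in the balanced family has $C=kB$.

In a graph with one policy per agent, holding $R$ costs the number of edges leaving $R$. The sets of a campaign grow by at most one per move, so they take every size from 0 to $n-1$. In an expander family, every set of size $\lfloor n/2\rfloor$ has $\Omega(n)$ outgoing edges. Together with $\Gamma\le C$, this gives $\Gamma=\Theta(n)$.

On a cycle, a move with $|R|=1$ costs 2 for holding and at least 1 for the new agent. Adding the agents in cyclic order never costs more than 3. ∎
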